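# The Price of Order in Doubly Stochastic Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly stochastic kernel PCA (Xie, Liang and Song, 2015) evaluates the top $k$ eigenfunctions at a given point to accuracy $\epsilon$, using $\tilde O(1/\epsilon^2)$ memory in any dimension. It relies on independent samples, and its analysis treats the $k$-th eigenvalue $\lambda$ and the eigengap $\Delta$ as constants. We ask how far the guarantee can be improved in these two respects.

For data in arbitrary order, we show that $\tilde\Theta(\Delta^{-2}+\lambda\Delta^{-2}\epsilon^{-2})$ bits are necessary and sufficient. The first term rests on a lower bound of separate interest: estimating the top eigenvalue of $r$ streamed vectors within a factor $1\pm\eta$ takes $\Omega(r^2/\eta^2)$ bits. This bound was known for linear sketches, and we prove it for all algorithms, without deletions. For independent samples, the gap has only a polylogarithmic effect on memory: $\tilde O(k/\epsilon^2+\lambda^{-2})$ bits suffice at the rate $\tilde O(1/t)$, and the first term is necessary. If the query is known in advance, the two models are exponentially far apart.

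## 1 Introduction

Kernel PCA is expensive because its eigenfunctions are expansions over the training set. Xie, Liang and Song [25] avoid storing that set by combining stochastic gradients with random features that are regenerated from seeds. Given a warm start and a conditioning hypothesis, they bound the squared error at a fixed point by $\tilde O(1/t)$ after $t$ steps. The memory is $O(t)$ and does not depend on the dimension.

This guarantee has an unusual form. The algorithm cannot afford to store even one data point, and it never produces an eigenfunction that is accurate in norm. It only has to get one number right per query. Lower bounds for streaming PCA that decode a whole output vector therefore do not apply to it.

We ask how much memory such a guarantee needs, and how much of the answer is due to independent sampling. Our contributions are as follows.

- **One eigenvalue is as hard as the whole data set.** Estimating the top eigenvalue of $2r$ unit vectors in dimension $O(r/\eta^2)$ within a factor $1\pm\eta$ takes $\Omega(r^2/\eta^2)$ bits in one pass. Up to a logarithm, this is the cost of storing the vectors.
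- **The cost of arbitrary order.** Pointwise kernel PCA takes $\tilde\Theta(\Delta^{-2}(1+\lambda/\epsilon^2))$ bits. The upper bound is a linear sketch and needs no warm start. At constant gap, the memory bound of [25] thus survives adversarial order.
- **The benefit of independence.** With independent samples, the polynomial dependence on the gap moves entirely from the memory to the sample size. The memory needs to grow polynomially in $1/\epsilon$ only because the query is unknown.

| | Query given after the stream | Query known in advance |
|---|---|---|
| Arbitrary order | $\tilde\Theta(\Delta^{-2}+\lambda\Delta^{-2}\epsilon^{-2})$ | $\Omega(\Delta^{-2}+\lambda^2\Delta^{-2}\epsilon^{-2})$ |
| Independent samples | $\Omega(k/\epsilon^2)$ and $\tilde O(k/\epsilon^2+\lambda^{-2})$ | $\tilde O(\lambda^{-2})$ |

*Table 1: Bits of memory for pointwise error $\epsilon$.*

Our algorithm serves to locate the limit on memory. We have not optimized its running time.

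## 2 Related work

Random features [21] were applied to kernel PCA in [17], and doubly stochastic gradients come from [5]. Later work [22, 24] studies how many features preserve the statistical accuracy of kernel PCA. For arbitrary order, the closest algorithm is that of Ghashami, Perry and Phillips [8]. Apart from its features, it stores $\tilde O(\epsilon^{-3})$ numbers to approximate the normalized Gram matrix within $\epsilon$ in spectral norm. We target pointwise values instead, and need $\tilde O(\epsilon^{-2})$ bits at constant gap. Single eigenvector entries are also studied in [18], where the resource is entry queries.

Price and Xun [20] show that outputting the top eigenvector of an adversarial stream in $\mathbb R^d$ to small constant accuracy takes $\Omega(d^2)$ bits. Dagan, Kur and Shamir [4] prove a related bound for null vectors. Both arguments use a whole output vector.

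For the eigenvalue alone, Li and Woodruff [16] prove that a *linear sketch* of an $(r/\eta^2)\times r$ matrix needs $\Omega(r^2/\eta^2)$ measurements. Sketching upper bounds appear in [2]. Lower bounds of this kind have been transferred to integer sketches [9] and, for Schatten norms, to turnstile streams [26]. These transfers use linearity or deletions, and our bound uses neither. We follow the $\chi^2$ calculation of [16], and the new step is to handle an arbitrary message. For $r=1$, our communication problem is essentially the correlation problem of [10].

The algorithm uses several known devices. Products of independent sketches give unbiased matrix powers [3, 15]. Removing a low-rank part before estimating the rest is the idea behind Hutch++ [19] and Nyström preconditioning [6]. Neumann series with independent factors appear in [1].

## 3 Preliminaries

### 3.1 Kernels and covariance operators

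We consider kernels $\kappa(x,y)=\mathbb E_\omega\langle\phi_\omega(x),\phi_\omega(y)\rangle$ whose features are finite-dimensional and satisfy $\|\phi_\omega(x)\|\le1$. After rescaling, this covers the bounded features of [25]. It includes the Gaussian kernel $e^{-\|x-y\|^2/2}$, with $\phi_\omega(x)=(\cos\omega^\top x,\sin\omega^\top x)$, and the linear kernel on the unit ball.

The covariance operator of a distribution $\mathbb P$ is $A=\mathbb E_x[\kappa(x,\cdot)\otimes\kappa(x,\cdot)]$, and $\operatorname{tr}A\le1$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with eigenfunctions $v_j$ that are orthonormal in the RKHS.

### 3.2 Pointwise kernel PCA

To avoid choosing a basis, we estimate the kernel of the top $k$ projector,
$$\Pi(x,y)=\sum_{j\le k}v_j(x)v_j(y).$$
A method that evaluates $(v_1(x),\dots,v_k(x))$ within $\epsilon\le1$, up to a common rotation, also gives $\Pi$ within $3\epsilon$. Our lower bounds therefore apply to such methods.

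The algorithm knows $k$, $\epsilon\le1$, and numbers $\Delta\le\lambda$ for which
$$\lambda\le\lambda_k\le2\lambda,\qquad\lambda_k-\lambda_{k+1}\ge\Delta.\tag{1}$$
It reads $n$ points once. For each fixed pair $(x,y)$, it must return $\Pi(x,y)\pm\epsilon$ with probability at least $0.9$. There are two models.

- In the *arbitrary order* model, $\mathbb P$ is the empirical distribution of a fixed stream.
- In the *independent* model, the points are i.i.d. from $\mathbb P$. The algorithm also knows a bound $\Lambda\in[\lambda_1,1]$, which affects only the sample size.

Memory is the number of bits carried from one point to the next, in the worst case over the input dimension. As with the seeds in [25], random choices can be regenerated for free. The lower bounds allow this as well.

We write $\gamma=\Delta/\lambda$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(2n/(\Delta\epsilon))$.

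### 3.3 Random feature approximation

Let $\psi(x)=M^{-1/2}(\phi_{\omega_1}(x),\dots,\phi_{\omega_M}(x))$, so that $\|\psi(x)\|\le1$.

**Lemma 1.** *Fix $x,y$ and let $M\ge C(\Delta\epsilon)^{-4}$. With probability $0.99$, replacing $\kappa$ by $\langle\psi(\cdot),\psi(\cdot)\rangle$ moves each eigenvalue by at most $\Delta/10$. Under (1), it also moves $\Pi(x,y)$ by at most $\epsilon/4$.*

The size of $M$ does not affect the memory, since $\psi(x)$ is never kept. For the upper bounds we therefore identify $x$ with $\psi(x)$. Then $A=\mathbb E\,xx^\top$ is a matrix and $\Pi(x,y)=x^\top\Pi y$. After changing $\lambda,\Delta,\Lambda$ by constant factors, we have
$$\lambda\le\lambda_k\le3\lambda,\qquad\lambda_k-\lambda_{k+1}\ge\Delta,\qquad\Delta\le\lambda/2,\qquad\lambda_1\le\Lambda\le1.\tag{2}$$

## 4 Algorithm

One estimator serves both models. Its parameters are
$$\mu=c_0\lambda,\qquad m=\lceil C_0/\mu\rceil,\qquad b=\lceil\Lambda m/\mu^2\rceil,$$
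$$L=\Big\lceil C_1\log\frac2{\Delta\epsilon}\Big\rceil,\qquad N'=\Big\lceil C_1L^2\Big(1+\frac1{m\epsilon^2}\Big)\Big\rceil,\qquad N=\lceil N'/\gamma^2\rceil.$$
The absolute constants are chosen in order: $C_0$ large, $c_0$ small, and $C_1$ large.

A *sketch* is a matrix with $m$ columns and i.i.d. $N(0,1/m)$ entries. In arbitrary order, $\hat A$ means $A$ itself. In the independent model, each fresh copy of $\hat A$ is the empirical covariance of $b$ new points. The algorithm sees the data only through $m\times m$ *blocks* $S^\top\hat AS'$, where $S,S'$ are sketches.

### 4.1 Deflation

Draw a sketch $S_0$ and put
$$\hat H=S_0^\top\hat AS_0,\qquad\Omega=S_0(\hat H+2\mu I)^{-1/2},\qquad Y=A\Omega,\qquad R=A-YY^\top.$$
The remainder $R$ will have norm at most $\lambda/4$. Define
$$G(z)=(z-R)^{-1},\qquad F(z)=Y^\top G(z)Y.$$
For $\tau\ge\lambda/2$ inside the eigengap, let $\Gamma$ be the positively oriented boundary of $\mathcal D=\{\operatorname{Re}z\ge\tau,\ |z|\le2\}$. Woodbury's identity gives $(z-A)^{-1}=G+GY(I-F)^{-1}Y^\top G$. Since $G$ is analytic on $\mathcal D$,
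$$\Pi=\frac1{2\pi i}\oint_\Gamma GY(I-F)^{-1}Y^\top G\,dz.\tag{3}$$
The gap now affects only the inversion of an $m\times m$ matrix. The power series for $G$ converges geometrically however small the gap is.

### 4.2 Chains of sketches

Unbiased estimates of $Y$ and $R$ are $\hat Y=\hat A\Omega$ and $\hat R=\hat A-\hat Y'\hat Y''^\top$, where the three copies in $\hat R$ are fresh. With fresh sketches and fresh copies at every step, define
$$Z_0=\hat Y,\qquad Z_j=\hat R_jS_jS_j^\top Z_{j-1},\qquad Z(z)=\sum_{j=0}^{L-1}z^{-j-1}Z_j.$$
For a further fresh sketch $S$, we call $V(z)=S^\top Z(z)$ an *open chain*. For a further fresh $\hat Y$, we call $\hat Y^\top SV(z)$ a *closed chain*. A closed chain estimates $F(z)$.

Both are $m\times m$ matrix polynomials in $1/z$, and both can be computed from $O(L)$ blocks. Indeed, $S^\top Z_j=(S^\top\hat R_jS_j)(S_j^\top Z_{j-1})$, and
$$S^\top\hat RS'=S^\top\hat AS'-(S^\top\hat A'S_0)(\hat H+2\mu I)^{-1}(S_0^\top\hat A''S').$$

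### 4.3 Inversion and evaluation

Inverting an estimate of $I-F$ directly introduces a bias. We invert a pilot estimate and correct it with independent ones.

> **Algorithm 1: Summarize**
>
> 1. Draw $S_0$ and compute $\hat H$.
> 2. Let each of $\tilde F,\hat F_1,\dots,\hat F_L$ be an average of $N$ fresh closed chains.
> 3. Scan $t=\lambda/2,\ \lambda/2+\Delta/8,\dots$ until the $k$-th largest eigenvalue of the symmetric part of $\tilde F(t)$ is below $1$. Set $\tau=t-\Delta/2$.
> 4. With $J=(I-\tilde F)^{-1}$, define $\hat J=\sum_{l=0}^L\Big(\prod_{j=1}^lJ(\hat F_j-\tilde F)\Big)J$.
> 5. For $j=1,\dots,N'$, take fresh open chains $V_j,V_j'$ with final sketches $S^{(j)},S'^{(j)}$. Compute the real matrix $B_j=\frac1{2\pi i}\oint_\Gamma V_j\hat JV_j'^\top dz$.

> **Algorithm 2: Evaluate$(x,y)$**
>
> Return $\hat\Pi(x,y)=\frac1{N'}\sum_jx^\top S^{(j)}B_jS'^{(j)\top}y$.

In arbitrary order, all blocks are accumulated in parallel, and the rest is done after the stream ends. In the independent model, the chains are built one at a time. Each $B_j$ is then folded into a small sketch and discarded (Appendix B.5).

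## 5 Analysis

We state the results and outline the arguments here. Complete proofs are in the appendix.

### 5.1 Conditions and assumptions

The upper bounds need only (1). The lower bounds for pointwise kernel PCA assume
$$\Delta\le c\lambda,\qquad k\lambda\le c,\qquad\epsilon\le c$$
for a small constant $c$. Each of these holds automatically with $c=1$.

### 5.2 Estimating one eigenvalue

**Theorem 2.** *Let $r\ge1$ and $0<\eta\le c$. For some $d=O(r/\eta^2)$, every one-pass algorithm that reads $2r$ unit vectors in $\mathbb R^d$ and estimates the top eigenvalue of their covariance within a factor $1\pm\eta$, with probability $0.9$, uses $\Omega(r^2/\eta^2)$ bits.*

**Proof sketch.** Let $X,X_0$ be independent $r\times d$ standard Gaussian matrices. Let $u,u'$ be independent uniform unit vectors in $\mathbb R^r$, known to neither player. Alice holds $X$, and Bob holds
$$X'=X_0\quad\text{(null)}\qquad\text{or}\qquad X'=X_0+\eta\,u'u^\top X\quad\text{(planted)}.\tag{4}$$
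If $d=Kr/\eta^2$ for a large constant $K$, the top eigenvalue distinguishes the two cases. A short message does not.

**Lemma 3.** *For every $K\ge1$ there is $\alpha>0$ such that the following holds whenever $\eta\le\alpha$ and $d=Kr/\eta^2$. If Alice's message has at most $\alpha rd$ bits, then the null and planted laws of the pair (message, $X'$) are within $0.1$ in total variation.*

The $\chi^2$ distance is governed by the overlap of two independent draws of $X^\top u$ given the message. Large overlaps can make it explode, for example when Alice sends one row. An entropy bound lets us exclude them by discarding a small set of vectors. Gaussian concentration controls the remaining overlaps.

### 5.3 Arbitrary order

**Theorem 4.** *In arbitrary order, pointwise kernel PCA can be solved by a linear sketch of*
$$\tilde O\Big(\frac1{\Delta^2}+\frac\lambda{\Delta^2\epsilon^2}\Big)$$
*bits. Every algorithm needs $\Omega(\Delta^{-2}+\lambda\Delta^{-2}\epsilon^{-2})$ bits, for the Gaussian kernel with $k\ge2$ and for the linear kernel with $k\ge1$. In these cases $\Omega(\Delta^{-2}+\lambda^2\Delta^{-2}\epsilon^{-2})$ bits are needed even if the query is known in advance. The terms involving $\epsilon$ are also lower bounds for the Gaussian kernel with $k=1$.*

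**Proof sketch.** For the first term, an isolated point competes with the planted eigenvalue of (4) for the $k$-th place. For the second, Bob builds a nearly degenerate pair of eigenvalues around one of Alice's $\Theta(1/\lambda)$ points. This amplifies one coordinate of that point by $1/\gamma$. The upper bound follows by counting blocks in the next lemma.

**Lemma 5.** *In both models, $|\hat\Pi(x,y)-x^\top\Pi y|\le\epsilon/4$ with probability $0.96$.*

A chain costs $\tilde O(m^2)$ numbers. Its relative error is $O(1)$ in operator norm, but only $O(m^{-1/2})$ on each fixed bilinear form. The pilot needs accuracy $\gamma$ in the first sense, and the answer needs accuracy $\gamma\epsilon$ in the second. These requirements give the two terms of the theorem.

### 5.4 Independent samples

**Theorem 6.** *In the independent model, pointwise kernel PCA can be solved with*
$$\tilde O\Big(\frac k{\epsilon^2}+\frac1{\lambda^2}\Big)\ \text{bits}\qquad\text{and}\qquad\tilde O\Big(\frac\Lambda{\Delta^2}\Big(\frac1{\epsilon^2}+\frac1\lambda\Big)\Big)\ \text{samples}.$$
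*If the query is known in advance, $\tilde O(\lambda^{-2})$ bits suffice. Otherwise the Gaussian kernel requires $\Omega(k/\epsilon^2)$ bits, however many samples are used.*

Thus squared error $1/t$ requires $\Omega(kt)$ bits, and the linear growth of memory in [25] is optimal up to logarithms. Its coefficient, however, need not be polynomial in $1/\Delta$. For $k=1$, $\Lambda=O(\lambda)$ and $\epsilon^2\le\lambda$, the sample size matches, up to logarithms, the worst-case bound for Oja's rule with a full vector in memory [12].

**Proof sketch.** Fresh samples let us reuse the space of each chain, so only the matrices $B_j$ accumulate. The integrand that defines them is an analytic function plus a matrix of rank $\tilde O(k)$. This gives $\mathbb E\|B_j\|_F^2=\tilde O(k)$, so a random projection to $\tilde O(k/\epsilon^2)$ numbers preserves the answer.

## 6 Extensions

The pilot does not use the gap, so it can recover the whole spectrum.

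**Corollary 7.** *In arbitrary order, $\tilde O(\Delta^{-2})$ bits suffice to estimate all eigenvalues of $A$ within $\pm\Delta$ with probability $0.9$, without assumption (1). For the linear kernel and any $\lambda\in[C\Delta,1/2]$, estimating $\lambda_1$ alone takes $\Omega(\Delta^{-2})$ bits even under the promise $\lambda_1\le2\lambda$.*

The blocks are linear in the data. Summaries built with shared seeds on different machines can therefore be added, and points can be deleted.

## 7 Conclusions

The pointwise, dimension-free guarantee of [25] extends to adversarial streams, at a cost that we have determined up to logarithms. Independence removes the polynomial dependence of that cost on the eigengap. For independent samples our bounds match when $\epsilon\le\lambda\sqrt k$, and we do not know the right additive term outside that range. We also leave open whether the term $\Delta^{-2}$ is needed for the Gaussian kernel with $k=1$.

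# Appendix

Appendix A proves the lower bounds, and Appendix B the upper bounds. The symbol $\top$ denotes the transpose without conjugation. We use four standard facts, in which $S$ is a sketch with $m$ columns.

- **(F1)** For complex vectors, $\mathbb E|u^\top(SS^\top-I)w|^2\le2\|u\|^2\|w\|^2/m$. This follows from Wick's formula.
- **(F2)** For any matrix $X$, $(\mathbb E\|XS\|^4)^{1/4}\le C(\|X\|+\|X\|_F/\sqrt m)$. This is [11, Proposition 10.1] with Gaussian concentration.
- **(F3)** For real $X$ with $\|X\|\le1$, $\mathbb E\|X(SS^\top-I)X^\top\|\le C(\|X\|_F/\sqrt m+\|X\|_F^2/m)$ [13].
- **(F4)** The average $\bar X$ of $N$ i.i.d. copies of an $m\times m$ matrix $X$ satisfies $\mathbb E\|\bar X-\mathbb EX\|^2\le C\log(2m)\,\mathbb E\|X\|^2/N$. This follows from symmetrization and the matrix Khintchine inequality [23].

## A Lower bounds

### A.1 Proof of Lemma 3

Put $\delta=10^{-4}/K^2$, and take $\alpha$ small in terms of $\delta$. Note that $r\le\alpha^2d$ and $\alpha d\ge1/\alpha$. By convexity of total variation, we may fix the randomness of the protocol.

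**Cells.** With probability at least $0.99$ we have $\|X\|^2\le2d$. Partition this event into cells according to the message. The cells of Gaussian measure below $e^{-\alpha rd}$ have total measure at most $(2/e)^{\alpha rd}\le0.01$. Fix any other cell and condition $X$ on it. It suffices to show that the two laws of $X'$ are then within $0.04$.

**Truncation.** The conditional law of $X$ has relative entropy at most $\alpha rd$ with respect to the Gaussian law. For an orthonormal basis $u_1,\dots,u_r$, the vectors $X^\top u_i$ are independent under the Gaussian law. Their relative entropies after conditioning therefore sum to at most $\alpha rd$. Averaging over a random basis and using convexity, the law $\nu$ of $v=X^\top u$ satisfies
$$\mathrm{KL}(\nu\,\|\,N(0,I_d))\le\alpha d.$$
Let $f$ be the density of $\nu$ with respect to $N(0,I_d)$, and let $\mathcal V=\{f\le e^{200\alpha d}\}$. Since $\mathbb E_\nu(\log f)_+\le\alpha d+1\le2\alpha d$, we have $\nu(\mathcal V)\ge0.99$. Conditioning on $v\in\mathcal V$ thus changes the planted law by at most $0.01$.

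**Second moment.** Let tildes denote an independent copy of $(X,u,u')$, and put
$$M=X\tilde X^\top/d,\qquad\xi=\langle v,\tilde v\rangle/d=u^\top M\tilde u.$$
Then $|\xi|\le\|M\|\le2$. For the truncated planted law against the null law, Gaussian integration gives
$$1+\chi^2=\mathbb E\big[\exp(\eta^2\langle u',\tilde u'\rangle\langle v,\tilde v\rangle)\ \big|\ v,\tilde v\in\mathcal V\big].$$
A uniform unit vector in $\mathbb R^r$ satisfies
$$\mathbb Ee^{\langle a,u\rangle}\le e^{\|a\|^2/(2r)}.\tag{5}$$
Applying this to $u'$ and using $\eta^2d=Kr$, we obtain
$$\chi^2\le2\,\mathbb E\big[(e^{K^2r\xi^2/2}-1)\mathbf 1_{v\in\mathcal V}\big].\tag{6}$$
The integrand is at most $e^{2K^2r}\le e^{\alpha d/2}$. We split the expectation into three parts.

*(i) $|\xi|>\delta/2$.* Fix $\tilde v$, which has $\|\tilde v\|^2\le2d$. The density bound and the Gaussian tail give
$$\Pr[\,v\in\mathcal V,\ |\xi|>\delta/2\,]\le2e^{200\alpha d-\delta^2d/16}\le2e^{-\alpha d}.$$

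*(ii) $\|M\|_F^2>\delta r$.* Fix $\tilde X$. The function $X\mapsto\|M\|_F$ is $\sqrt{2/d}$-Lipschitz, and its mean under the unconditioned Gaussian law is at most $r\sqrt{2/d}$. It therefore exceeds $\sqrt{2/d}\,(r+2\sqrt{\alpha rd})$ on a set of Gaussian measure at most $e^{-2\alpha rd}$. The square of this threshold is at most $20\alpha r\le\delta r$. Within the cell, this case has probability at most $e^{-\alpha rd}$.

Together, (i) and (ii) contribute at most $3e^{-\alpha d/2}\le10^{-4}$ to the expectation.

*(iii) The rest.* Fix $M$ with $\|M\|_F^2\le\delta r$ and singular values $\sigma_i\le2$. By (5), replacing $u$ and then $\tilde u$ by $N(0,I/r)$ vectors can only increase $\mathbb Ee^{s\xi}$. Hence, for $|s|\le r/4$,
$$\mathbb Ee^{s\xi}\le\prod_i(1-s^2\sigma_i^2/r^2)^{-1/2}\le e^{s^2\delta/r}.$$
Taking $s=\pm rt/(2\delta)$ gives $\Pr[|\xi|>t]\le2e^{-rt^2/(4\delta)}$ for $t\le\delta/2$. The contribution of this part is at most
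$$\int_0^{\delta/2}K^2rt\,e^{K^2rt^2/2}\cdot2e^{-rt^2/(4\delta)}\,dt\le\int_0^\infty2K^2rt\,e^{-rt^2/(8\delta)}\,dt=8K^2\delta.$$

So (6) gives $\chi^2\le0.002$, and the corresponding total variation is at most $\frac12\sqrt{\chi^2}\le0.03$. Adding the $0.01$ lost in truncation completes the proof. ∎

### A.2 Proof of Theorem 2

Take $K$ and $1/\eta$ to be integers in (4), and $d=Kr/\eta^2$. Put $g=(u,0)$ and $g'=(0,u')$ in $\mathbb R^{2r}$. Let $Q=0$ in the null case and $Q=gg'^\top+g'g^\top$ in the planted case. In the latter case, $Q$ has zero diagonal and nonzero eigenvalues $\pm1$.

Let $\mathbf X$ be $X$ stacked on $X_0$. By (F3), $\|\mathbf X\mathbf X^\top/d-I\|\le C\eta/\sqrt K$ with probability $0.99$. The players' rows form $\mathbf X$ in the null case and $(I+\eta g'g^\top)\mathbf X$ in the planted case. Their Gram matrix divided by $d$ is therefore
$$I+\eta Q+O(\eta/\sqrt K+\eta^2)$$
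in operator norm. Because $Q$ has zero diagonal, normalizing the rows adds an error of the same order. For large $K$ and small $\eta$, the normalized rows have Gram matrix $I+E$ with
$$\|E-\eta Q\|\le\eta/100.\tag{7}$$

The top eigenvalue is at most $1+0.01\eta$ in the null case and at least $1+0.99\eta$ in the planted case. An estimate within a factor $1\pm\eta/3$ separates the two. Alice runs the algorithm on her rows and sends its state to Bob, who finishes the stream. By Lemma 3, the state has more than $\alpha rd$ bits. Rescaling $\eta$ gives the theorem. ∎

### A.3 Lower bounds in Theorems 4 and 6

We describe instances for the Gaussian kernel by points $x_i$ with weights $p_i$. The nonzero eigenvalues of $A$ are those of the matrix $(\sqrt{p_ip_j}\,\kappa(x_i,x_j))$. A unit eigenvector $a$ with eigenvalue $\ell$ corresponds to an eigenfunction with
$$v(x_i)^2=\ell a_i^2/p_i.\tag{8}$$

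We place bounded clusters far apart along an extra axis. Unused mass goes to isolated points of weight at most $\lambda/2$. As the distances grow, the matrix becomes block diagonal, uniformly over the inputs. We compute in this limit. This is justified because our inequalities have slack and $\Pi$ is stable under the gap condition. For the same reason, the weights can be realized by repetition in a stream of length $\mathrm{poly}(1/(\Delta\epsilon))$.

**The bound $\Omega(\Delta^{-2})$.** Take $r=\lfloor1/(8\lambda)\rfloor$ and $\eta\in[4\gamma,8\gamma]$. The normalized rows from A.2 form one cluster, with weight $2\lambda$ each.

Their off-diagonal kernel values are $e^{-1}e^{E_{ij}}$. The symmetric matrix with entries $e^{E_{ij}}-1-E_{ij}$ has absolute row sums at most $\max_i\sum_jE_{ij}^2\le\|E\|^2$. By (7), the kernel matrix is
$$(1-e^{-1})I+e^{-1}(\mathbf 1\mathbf 1^\top+\eta Q+E'),\qquad\|E'\|\le\eta/50.$$

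In the planted case, $\mathbb E\|Q\mathbf 1\|^2/\|\mathbf 1\|^2=1/r$. Since $r$ is large, with probability $0.99$ the matrix $Q$ is within $0.02$ of its compression to $\mathbf 1^\perp$. The second eigenvalue of $\mathbf 1\mathbf 1^\top+\eta Q$ then lies in $[0.96\eta,\eta]$, and the third is at most $0$.

Write the eigenvalues of the weighted cluster as $2\lambda(1-e^{-1}+e^{-1}\eta\zeta_j)$. In both cases the first exceeds $3\lambda$. In the null case $\zeta_2\le0.02$. In the planted case $\zeta_2\in[0.94,1.02]$ and $\zeta_3\le0.02$.

Bob adds $k-2$ isolated points of weight $3\lambda$, and a fixed isolated point $o$ of weight $2\lambda(1-e^{-1}+e^{-1}\eta/2)$. Then (1) holds in both cases, with gap at least $0.3\lambda\eta>\Delta$. We have $\Pi(o,o)=1$ in the null case and $\Pi(o,o)=0$ in the planted case. By Lemma 3, the algorithm needs $\Omega(r^2/\eta^2)=\Omega(\Delta^{-2})$ bits, even though the query is fixed.

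For the linear kernel, isolated points are unit vectors in new orthogonal directions. Give the rows weight $1.5\lambda$, give $o$ weight $1.5\lambda(1+\eta/2)$, and add $k-1$ isolated points of weight $3\lambda$. The same conclusion follows directly from (7).

**The bound $\Omega(\lambda\Delta^{-2}\epsilon^{-2})$.** In the Index problem, Bob must recover a bit of his choice from Alice's string. This requires a message of linear length, even with shared randomness [14].

Let $r=\lfloor1/(2\lambda)\rfloor$ and $d=\lfloor(30\gamma\epsilon)^{-2}\rfloor$. Alice holds $s_1,\dots,s_r\in\{\pm1\}^d$. She inserts $s_i/\sqrt d$ into cluster $i$ with weight $\lambda$.

Put $w=1+e^{-1}$. To learn $s_{ij}$, Bob inserts two points into cluster $i$:

- the basis vector $e_j$, with weight $\lambda$;
- a point $o=he_{d+1}$, with weight $w\lambda$.

He chooses $h$ so that the kernel value $e^{-(1+h^2)/2}$ between $o$ and each of the other two points is $\gamma/\sqrt{2w}$. He also adds $k-1$ isolated points of weight $3\lambda$.

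Put $\delta=e^{-1+s_{ij}/\sqrt d}-e^{-1}$, so that $|\delta|\le\gamma$. In cluster $i$, the vector $(1,-1,0)$ has eigenvalue below $\lambda$. On its orthogonal complement the matrix is
$$\lambda\begin{pmatrix}w+\delta&\gamma\\ \gamma&w\end{pmatrix}.$$
Hence (1) holds, and (8) gives
$$\Pi(o,o)=\Big(1+\frac{\delta+\sqrt{4\gamma^2+\delta^2}}{2w}\Big)\cdot\frac12\Big(1-\frac\delta{\sqrt{4\gamma^2+\delta^2}}\Big).$$

On $|\delta|\le\gamma$, the first factor is at least $1$ and has derivative in $[0,1]$. The second lies in $[0,1]$ and has derivative at most $-1/(6\gamma)$. The product therefore has derivative at most $-1/(7\gamma)$. The two possible values of $\delta$ differ by at least $0.7/\sqrt d$, so the two values of $\Pi(o,o)$ differ by at least $3\epsilon$.

Bob thus recovers the bit, and the memory is $\Omega(rd)=\Omega(\lambda\Delta^{-2}\epsilon^{-2})$. With $r=1$ the query is fixed, and the bound is $\Omega(\lambda^2\Delta^{-2}\epsilon^{-2})$. Only finitely many points occur in this construction. Embedding their feature vectors isometrically in Euclidean space gives the same bounds for the linear kernel.

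**The bound $\Omega(k/\epsilon^2)$.** Let $d=\lfloor(6\epsilon)^{-2}\rfloor$. Alice places $s_i/\sqrt d$ in cluster $i$ with weight $1.5\lambda$, for $i\le k$. She samples from the resulting distribution herself and sends the final state. At the point $x=e_j$ of cluster $i$,
$$\Pi(x,x)=e^{-2+2s_{ij}/\sqrt d}.$$
The two possible values differ by at least $3\epsilon$, so Index gives $\Omega(kd)$ bits. ∎

## B Upper bounds

### B.1 Proof of Lemma 1

Add to the data space two atoms of mass $1$ representing $x$ and $y$, with indicators $e_x,e_y$. On the resulting $L^2$ space, let $\mathcal K$ and $\mathcal K_M$ be the integral operators of the true and the sampled kernel. Let $P$ be the projection onto $L^2(\mathbb P)$.

The total mass is $3$, so both operators have norm at most $3$, and $\mathbb E\|\mathcal K-\mathcal K_M\|_{HS}^2\le9/M$. With probability $0.99$,
$$\|\mathcal K^{1/2}-\mathcal K_M^{1/2}\|\le\|\mathcal K-\mathcal K_M\|^{1/2}\le CM^{-1/4}.$$
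The polar decomposition of the evaluation map identifies $(A,\kappa(x,\cdot),\kappa(y,\cdot))$ isometrically with $(\mathcal K^{1/2}P\mathcal K^{1/2},\mathcal K^{1/2}e_x,\mathcal K^{1/2}e_y)$. The same holds for $\mathcal K_M$, and the two triples differ by $O(M^{-1/4})$. By Weyl's inequality, so do the eigenvalues. By the Davis–Kahan theorem [7], the projectors differ by $O(M^{-1/4}/\Delta)$. ∎

### B.2 Deflation and chains

**Lemma 8.** *With probability $0.98$, we have $\Omega^\top A\Omega\preceq I$ and $0\preceq R\preceq6\mu I$.*

*Proof.* Let $H=S_0^\top AS_0$. We have $\mathbb E\|\hat H-H\|_F^2\le3/b$, so $\|\hat H-H\|\le\mu$ with probability $0.99$. Then $H\preceq\hat H+2\mu I\preceq H+3\mu I$.

The first inequality gives $\|A^{1/2}\Omega\|\le1$, and hence $YY^\top\preceq A$. The second gives
$$R\preceq3\mu\,A^{1/2}\big(A^{1/2}S_0S_0^\top A^{1/2}+3\mu I\big)^{-1}A^{1/2}.$$
Apply (F3) to $X=A^{1/2}(A+3\mu I)^{-1/2}$, for which $\|X\|_F^2\le1/(3\mu)$. With probability $0.99$, the matrix in parentheses is at least $(A+3\mu I)/2$. This gives $R\preceq6\mu I$. ∎

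From now on, fix $S_0$ and $\hat H$ in this event. For the analysis only, define
$$W=(Y^\top Y+\lambda I)^{1/2},\qquad U=YW^{-1}.$$
Then $\|U\|\le1$ and $\|W^{-1}\|^2\le1/\lambda$.

A random matrix $X$ has *type* $(\rho,\sigma)$ if $\mathbb E\|X\|^2\le\rho^2$ and $\mathbb E|u^\top(X-\mathbb EX)w|^2\le\sigma^2$ for all complex unit vectors $u,w$. It is *$\rho$-good* if it has type $(\rho,\rho/\sqrt m)$.

**Lemma 9.** *Let $X,X'$ have types $(\rho,\sigma)$ and $(\rho',\sigma')$.*

1. *$X+X'$ has type $(\rho+\rho',\sigma+\sigma')$, whatever their dependence.*
2. *If they are independent, $XX'$ has type $(\rho\rho',\rho\sigma'+\sigma\rho')$.*
3. *Suppose that $X$ is $\rho$-good with $\mathbb E\|X\|_F^2\le m\rho^2$, and $X'$ is $\rho'$-good with $m$ columns. If $X$, $X'$ and a sketch $S$ are independent, then $XSS^\top X'$ is $C\rho\rho'$-good, with mean $\mathbb EX\,\mathbb EX'$.*

*Proof.* Part 1 is Minkowski's inequality. For part 2, write the centered product as $(X-\mathbb EX)X'+\mathbb EX\,(X'-\mathbb EX')$ and condition on $X'$ in the first term.

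For part 3, bound the norm by $\|XS\|\|S^\top X'\|$. Condition on $X,X'$, and use Cauchy–Schwarz, (F2) and $\|X'\|_F\le\sqrt m\|X'\|$. For bilinear forms, apply (F1) to $X(SS^\top-I)X'$ and part 2 to $XX'$. ∎

**Lemma 10.** *Let $|z|\ge\lambda/2$ and $G_L(z)=\sum_{j<L}z^{-j-1}R^j$. Then $\|G_L-G\|\le2^{1-L}/|z|$, and the following hold.*

1. *In a closed chain multiplied by $W^{-1}$ on both sides, the coefficient of $z^{-j-1}$ is $C(\lambda/4)^j$-good, with mean $U^\top R^jU$.*
2. *An open chain satisfies $\mathbb E\|VW^{-1}\|^2\le C/|z|^2$. For $\|x\|\le1$, the row vector $x^\top SVW^{-1}$ is $(C/|z|)$-good, with mean $x^\top G_LU$.*

*Proof.* We first bound the sampling errors, which vanish in arbitrary order. Since the data have norm at most $1$ and $\Omega^\top A\Omega\preceq I$,
$$\mathbb E\|(\hat A-A)w\|^2\le\frac{\Lambda\|w\|^2}b,\qquad\mathbb E\|\hat A-A\|_F^2\le\frac1b,\qquad\mathbb E\|(\hat Y-Y)w\|^2\le\frac{\|w\|^2}b.$$
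In particular, $\mathbb E\|\hat Y-Y\|_F^2\le m/b\le\lambda$. It follows that $\hat YW^{-1}$ is $2$-good.

Next, $\hat R-R$ is a sum of four uncorrelated terms:
$$(\hat A-A)-(\hat Y'-Y)Y^\top-Y(\hat Y''-Y)^\top-(\hat Y'-Y)(\hat Y''-Y)^\top.$$
We have $\|Y\|^2\le\Lambda$ and $\|Y\|_F^2\le1$. So each unit bilinear form of $\hat R$ has variance at most $3\Lambda/b+m/b^2\le4\mu^2/m$, and
$$\mathbb E\|\hat R-R\|_F^2\le3/b+m/b^2\le4\mu^2.$$
Also $\|R\|_F^2\le\|R\|\operatorname{tr}R\le6\mu$. Thus $\hat R$ is $8\mu$-good and meets the Frobenius condition in Lemma 9(3).

By induction, $Z_jW^{-1}$ is $2(C\mu)^j$-good, with mean $R^jU$. Choose $c_0$ so that $\max(C,6)\mu\le\lambda/4$. One more application of Lemma 9(3), with $X=W^{-1}\hat Y^\top$ or $X=x^\top$, gives the claimed types after summing a geometric series. The bound on $VW^{-1}$ follows from (F2). The bound on $G_L-G$ is a geometric tail. ∎

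### B.3 The pilot

Let $\beta=c_1\gamma$, where the small constant $c_1$ is fixed before $C_1$. Put $\mathcal E(z)=W^{-1}(\tilde F-F)W^{-1}$. Applying (F4) to each coefficient gives
$$\Big(\mathbb E\sup_{|z|\ge\lambda/2}|z|^2\|\mathcal E(z)\|^2\Big)^{1/2}\le C\sqrt{L/N}+2^{1-L}\le\beta/10.\tag{9}$$
So with probability $0.99$,
$$\|\mathcal E(z)\|\le\beta/|z|\qquad\text{for all }|z|\ge\lambda/2.\tag{10}$$

**Lemma 11.** *Assume (10) and let $t\in[\lambda/2,4\lambda]$. For $j\le m$, let $\tilde f_j(t)$ be the $j$-th largest eigenvalue of the symmetric part of $\tilde F(t)$. If $\lambda_j\ge t+\Delta/8$, then $\tilde f_j(t)>1$. If $\lambda_j\le t-\Delta/8$, then $\tilde f_j(t)<1$.*

*Proof.* For $s>\lambda/4$, let $f_j(s)$ be the $j$-th largest eigenvalue of $F(s)$. The matrix $s-A$ is congruent to $I-G^{1/2}YY^\top G^{1/2}$. Hence $\lambda_j-s$ and $f_j(s)-1$ have the same sign (the Birman–Schwinger principle).

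Moreover, $sF(s)=Y^\top(I-R/s)^{-1}Y$ is nonincreasing in $s$ and is at least $Y^\top Y$. Comparing $t$ with $s=t\pm\Delta/8$ gives $f_j(t)\ge1+\gamma/32$ in the first case and $f_j(t)\le1-\gamma/32$ in the second.

Finally, $W^2/t\preceq F(t)+2I$. So (10) implies $|\tilde f_j(t)-f_j(t)|\le\beta(f_j(t)+2)$, which suffices when $c_1\le1/200$. ∎

Fix a pilot satisfying (10). Since $k\le1/\lambda\le m$, Step 3 returns $\tau\in[\lambda_k-5\Delta/8,\ \lambda_k-\Delta/4]$. In particular, $\tau\ge\lambda/2$ and (3) holds.

### B.4 Proof of Lemma 5

Put $\delta(z)=\Delta+|z-\tau|$. On $\Gamma$, the distance from $z$ to the spectrum of $A$ is at least $\delta/5$. On all of $\mathcal D$, the same bound holds for the distance to $[0,\lambda_{k+1}]$, and $\delta/2\le|z|\le\delta+3\lambda$. Direct integration gives
$$\oint_\Gamma\frac{|dz|}\delta\le CL,\qquad\oint_\Gamma\frac{|z|\,|dz|}{\delta^2}\le\frac{CL}\gamma.\tag{11}$$

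**The exact inverse.** Let $\mathcal R=(z-A)^{-1}$ and $T=W(I-F)^{-1}W$. Woodbury's identity and $YY^\top=(z-R)-(z-A)$ give
$$(I-F)^{-1}=I+Y^\top\mathcal RY,\qquad(I-F)^{-1}Y^\top=Y^\top\mathcal R(z-R),$$
$$Y(I-F)^{-1}Y^\top=(z-R)\mathcal R(z-R)-(z-R).$$
Substituting $W=Y^\top U+\lambda W^{-1}$ and its transpose, we find
$$T=U^\top(z+\lambda-R)\,\mathcal R\,(z+\lambda-R)U-U^\top(z-R)U+\lambda^2W^{-2}.\tag{12}$$
Hence $\|T\|\le\theta(z):=C|z|^2/\delta(z)$ on $\Gamma$. On $\mathcal D$ we have $\theta/|z|\le C/\gamma$, so we can choose $c_1$ to make $\theta\beta/|z|\le1/16$.

**The estimated inverse.** By (10), $J$ exists on $\Gamma$, and
$$\tilde T:=WJW=(I-T\mathcal E)^{-1}T$$
has norm at most $2\theta$. With $D_j=W^{-1}(\hat F_j-\tilde F)W^{-1}$, we have
$$\hat T:=W\hat JW=\sum_{l=0}^L\Big(\prod_{j=1}^l\tilde TD_j\Big)\tilde T.\tag{13}$$

The $D_j$ are independent. By (9), (10) and Lemma 10, each has type $\big(2\beta/|z|,\ C/(|z|\sqrt{mN})\big)$. So $\tilde TD_j$ has type $(1/4,\sigma)$, where $\sigma=C\theta/(|z|\sqrt{mN})$. By Lemma 9, a product of $l$ such factors has type $(4^{-l},l4^{1-l}\sigma)$. Summing,
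$$\hat T\ \text{has type}\ \Big(4\theta,\ \frac{C\theta^2}{|z|\sqrt{mN}}\Big).\tag{14}$$

For the mean, note that $\mathbb ED_j=-\mathcal E+U^\top(G_L-G)U$, while $T=\sum_{l\ge0}(-\tilde T\mathcal E)^l\tilde T$. Both $\tilde T\mathcal E$ and $\tilde T\,\mathbb ED_j$ have norm at most $1/4$. Comparing the two series term by term gives
$$\|\mathbb E\hat T-T\|\le C\theta\,2^{-L}/\gamma.\tag{15}$$

**The answer.** Let $a_j=x^\top S^{(j)}V_jW^{-1}$ and $a_j'=y^\top S'^{(j)}V_j'W^{-1}$. The integrand of $\hat\Pi(x,y)$ is $\frac1{N'}\sum_ja_j\hat Ta_j'^\top$. By (3), the integrand of $x^\top\Pi y$ is $x^\top GUTU^\top Gy$. Their difference has three parts.

- Given $\hat T$, the summands are i.i.d. By Lemmas 9 and 10, each has standard deviation at most $C\|\hat T\|/(|z|^2\sqrt m)$.
- Their conditional mean is $x^\top G_LU\hat TU^\top G_Ly$. By (14), its standard deviation is at most $C\theta^2/(|z|^3\sqrt{mN})$.
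- By (15) and Lemma 10, the bias is at most $C\theta\,2^{-L}/(\gamma|z|^2)$.

The root mean square error at $z$ is therefore at most
$$C\Big(\frac1{\delta\sqrt{mN'}}+\frac{|z|}{\delta^2\sqrt{mN}}+\frac{2^{-L}}{\gamma\delta}\Big).$$
By Minkowski's inequality and (11), the root mean square error of $\hat\Pi(x,y)$ is at most
$$CL\Big(\frac1{\sqrt{mN'}}+\frac1{\gamma\sqrt{mN}}+\frac{2^{-L}}\gamma\Big)\le\frac\epsilon{40}.$$
So the error exceeds $\epsilon/4$ with probability at most $0.01$. Adding the failure probabilities of Lemma 8 and (10) proves the lemma. ∎

### B.5 Upper bounds in Theorems 4 and 6

**Arbitrary order.** There are $O(LN)$ chains, each with $O(L)$ blocks. All sketches are chosen before the stream starts. The number of stored values is
$$O(L^2Nm^2)=O\big(L^4\Delta^{-2}(1+\lambda/\epsilon^2)\big).$$
Lemmas 1 and 5 give the accuracy.

**Independent samples.** The number of samples is
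$$O(L^2Nb)=O\big(L^4\Lambda\Delta^{-2}(\lambda^{-1}+\epsilon^{-2})\big).$$
The coefficients of $\tilde F,\hat F_1,\dots,\hat F_L$ and the current chains take $O(L^2m^2)$ numbers. If the query is known, we add each summand of Algorithm 2 to a running total and are done.

For an unknown query, we first bound $\|B_j\|_F$. Define $T_0$ by replacing $\mathcal R$ with $\mathcal R(I-\Pi)$ in (12). Then $T_0$ is analytic on $\mathcal D$, with $\|T_0\|\le\theta$ there, and $T-T_0$ has rank at most $k$ on $\Gamma$.

By (10), $\tilde T_0=(I-T_0\mathcal E)^{-1}T_0$ is also analytic on $\mathcal D$, with norm at most $2\theta$. On $\Gamma$,
$$\tilde T-\tilde T_0=(I-T\mathcal E)^{-1}(T-T_0)(I-\mathcal ET_0)^{-1}$$
has rank at most $k$.

Define $\hat T_0$ by (13) with $\tilde T_0$ in place of $\tilde T$. It is analytic on $\mathcal D$. Telescoping each product shows that $\hat T-\hat T_0$ has rank at most $k(L+1)^2$. As in (14), $\mathbb E\|\hat T-\hat T_0\|^2\le64\theta^2$. By Cauchy's theorem,
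$$B_j=\frac1{2\pi i}\oint_\Gamma V_jW^{-1}(\hat T-\hat T_0)W^{-1}V_j'^\top dz.$$
Independence, Lemma 10 and (11) now give $\mathbb E\|B_j\|_F^2\le CkL^4$.

Let $\mathbf B$ be the concatenation of the entries of all $B_j/\sqrt{N'}$. Let $\mathbf Q$ be the same for the matrices $S^{(j)\top}xy^\top S'^{(j)}/\sqrt{N'}$. Then
$$\hat\Pi(x,y)=\langle\mathbf B,\mathbf Q\rangle,\qquad\mathbb E\|\mathbf B\|^2\le CkL^4,\qquad\mathbb E\|\mathbf Q\|^2\le1.$$
Let $\Theta$ be an independent matrix with $q=\lceil CkL^4/\epsilon^2\rceil$ columns and i.i.d. $N(0,1/q)$ entries. We accumulate $\Theta^\top\mathbf B$ as the $B_j$ are produced, and answer with $\langle\Theta^\top\mathbf B,\Theta^\top\mathbf Q\rangle$. By Markov's inequality for the two norms and (F1), this adds error at most $\epsilon/4$ with probability $0.97$.

**From numbers to bits.** There are $e^{O(L)}$ blocks. By Markov's inequality and a union bound, with probability $0.99$ the following are all at most $e^{O(L)}$:

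- the average of $\|S^\top x\|^2$ over each batch (or the stream) on which $S$ is used;
- the norms of the sketched queries;
- the entries of $\Theta$.

The conditions $\|\hat H-H\|\le\mu$ and (10) can be made to hold with a factor of two to spare, so they tolerate rounding. Given $\hat H$ and the pilot, the answer is a polynomial of degree $O(L^2)$ in the remaining blocks. Its coefficients have total size $e^{O(L^3)}$, because $\|J\|\le2\theta/\lambda=e^{O(L)}$. The same bounds hold for the intermediate sums. Hence $O(L^3+\log n)$ bits per number keep the rounding error below $\epsilon/4$.

In both models the total error is at most $\epsilon$, and the total failure probability is at most $0.09$. ∎

### B.6 Proof of Corollary 7

In arbitrary order, Lemmas 8–11 use only $\operatorname{tr}A\le1$ and $\Delta\le\lambda/2$, not the position of $\lambda_k$ or the gap. Apply Lemma 1 and run the pilot with $\epsilon=1$ at the scales $\lambda=2\Delta,4\Delta,\dots$, until the intervals $[\lambda/2,4\lambda]$ cover $[\Delta,1]$. Each run takes $\tilde O(m^2/\gamma^2)=\tilde O(\Delta^{-2})$ bits.

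Repeat each run $O(L)$ times. With high probability, a majority of the runs at every scale satisfy Lemma 8 and (10).

Take a grid of spacing $\Delta/8$ in $[\Delta,1]$. For each grid point $t$, choose a scale that covers it. Let $\tilde n(t)$ be the median, over the runs at that scale, of the number of indices with $\tilde f_j(t)\ge1$. Estimate $\lambda_j$ by the largest $t$ with $\tilde n(t)\ge j$, or by $0$ if there is none. By Lemma 11, every error is $O(\Delta)$. Rescaling $\Delta$ gives the upper bound.

For the lower bound, use the instance of A.2 with $r=\lceil1/(2\lambda)\rceil$ and $\eta$ a sufficiently large constant multiple of $\Delta/\lambda$. Its top covariance eigenvalue is at most $2\lambda$, and it differs by more than $2\Delta$ between the two cases. Lemma 3 gives $\Omega(r^2/\eta^2)=\Omega(\Delta^{-2})$ bits. ∎
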